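\documentclass[12pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\PM}{\mathsf P}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\sgn}{sgn}

\title[The exact cost of random conditional variances]{The Exact Cost of Random Conditional Variances in a Berry--Esseen Bound for Vector-valued Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a sum of $n$ martingale differences in $\R^d$ with non-singular variances and finite third moments given an initial $\sigma$-field. The Berry--Esseen bound of Kojevnikov and Song contains a term of order $\beta\ln(ed)\ln(en)$, where $\beta$ is the largest $L^1$ fluctuation of a one-step conditional variance, relative to the smallest eigenvalue. We determine how far this term can be reduced. When $\beta\le1$ and $n$ is large enough for the third moments to be negligible, the worst-case Kolmogorov distance over lower orthants has order $\min\{1,\beta\ln(ed/\beta)\}$. As this quantity tends to zero, the worst-case distance is asymptotic, uniformly in $d$, to
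\[
\beta\,[\kappa\ln d+K_d\ln(1/\beta)],\qquad \kappa=(2+\sqrt5)\,e^{-(1+\sqrt5)/2}.
\]
The constants $K_d$ are given by a variational formula and are bounded in $d$, with $K_1=(2\pi e)^{-1/2}$. The lower bound is attained by the largest coordinate of a martingale with conditionally Gaussian increments.

\medskip
\noindent\textsc{Keywords.} Berry--Esseen bound; Conditional variance; Lower bound; Sharp constant; Vector-valued martingale
\end{abstract}

\maketitle

\section{Introduction}

Let $\F_0\subset\dots\subset\F_n$ be a filtration on a probability space $(\Omega,\F,\PM)$, and let $X_1,\dots,X_n$ be martingale differences in $\R^d$ with finite third moments given $\F_0$. Put
\[
S=\sum_{i=1}^nX_i,\qquad V_i=\E[X_iX_i^\top\mid\F_{i-1}],\qquad \Sigma_i=\E[X_iX_i^\top\mid\F_0],
\]
and let $T$ have conditional law $N(0,\sum_i\Sigma_i)$ given $\F_0$. We write $d_K(S,T\mid\F_0)$ for the largest difference between the regular conditional laws of $S$ and $T$ over the orthants $\prod_j(-\infty,r_j]$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are always taken entrywise, and $L=\ln(ed)$. With $\lambda^2=\min_i\lambda_{\min}(\Sigma_i)>0$ and $\bar\sigma_i^2=\max_j[\Sigma_i]_{jj}$, set
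\[
\beta=\max_i\frac{\E[\|V_i-\Sigma_i\|_\infty\mid\F_0]}{\lambda^2},\qquad
\gamma=\max_i\frac{\E[\|X_i\|_\infty^3\mid\F_0]+\bar\sigma_i^3L^{3/2}}{\lambda^3}\ge1 .
\]
The theorem of \citet{KS} implies that
\begin{equation}\label{eq:KS}
d_K(S,T\mid\F_0)\le C\gamma^{1/2}L^{5/4}n^{-1/4}+C\beta L\ln(en)\quad\text{a.s.}
\end{equation}
For $\beta\le1$, another choice of the smoothing parameter in their proof turns the last term into $C\beta L\ln(e/\beta)$.

The purpose of this paper is to find the exact size of that term. We show that both logarithms are necessary, but that they add rather than multiply. The term can be replaced by
\begin{equation}\label{eq:main}
(1+o(1))\,\beta\,[\kappa\ln d+K_d\ln(1/\beta)],\qquad\beta\to0,
\end{equation}
uniformly in $d$ and in the non-singular matrices $\Sigma_i$ (Theorem \ref{thm:upper}). Here $\kappa\approx0.84$ and $\sup_dK_d<\infty$. Conversely, we construct martingales that attain \eqref{eq:main} whenever $\beta L\to0$ and $n\ge L^6\beta^{-4}$ (Theorem \ref{thm:lower}). Thus both constants are optimal, and they are attained simultaneously.

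The two summands come from different parts of the time interval. During most of it, the extremal martingale lowers the variances of its large coordinates and correlates them positively, which gives $\kappa\beta\ln d$. Near the end, it changes its conditional variance only when it is close to a corner of the orthant. A corner where $k$ faces meet is useful only while its neighborhood has probability at least $\beta$. This holds on a fraction $1/k$ of the relevant logarithmic time scales, which is why $K_d$ stays bounded.

For scalar martingales with constant conditional variances and bounded third moments, \citet{Bol} proved that the rate $n^{-1/4}$ is sharp. We borrow from his examples the idea of changing the law of an increment when the partial sum is near the threshold. \citet{Mou} proved the optimality of error terms that involve the terminal quadratic variation. Step-by-step $L^1$ conditions on the conditional variances were used by \citet{FS}, whose estimates also contain a logarithmic factor.

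In high dimensions, the same product of logarithms appears in the Stein kernel bound of \citet{FK} and in the Gaussian comparison inequality of \citet{Lop}. \citet{WLKR} extended the first term of \eqref{eq:KS} to martingales with non-singular $V_i$ and non-random $\sum_iV_i$. For non-random $\sum_iV_i$, \citet{SS} found the optimal rates under six conditions on the increments, without an eigenvalue assumption. They also allow $\sum_iV_i$ to fluctuate; for $\Sigma_i=I_d$, their additional term is at most $C(\beta L^3)^{1/3}$. To our knowledge, the sharp order in $\beta$ and $d$ was not known. Our upper bound uses Lindeberg's method with the implicit smoothing of \citet{Lop}, \citet{KR} and \citet{KS}. The new ingredient is a test function that ignores those parts of the boundary of the orthant which a Gaussian vector rarely approaches. It is modeled on the logarithmic cutoff of potential theory.

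\section{Preliminary Results}

Let $Z\sim N(0,I_d)$, $P_sf(y)=\E f(y+sZ)$ and $A=(-\infty,0]^d$. We denote the standard normal density, distribution function and tail by $\phi$, $\Phi$ and $\bar\Phi$, and put $x=\sqrt{2L}$. Constants $C$ are universal, and constants $C_\eta$ depend only on $\eta$. By Lemma 2.3 of \citet{FK},
\begin{equation}\label{eq:FK}
\|\nabla^pP_s1_A(y)\|_1\le CL^{p/2}s^{-p},\qquad y\in\R^d,\ s>0,\ 1\le p\le3.
\end{equation}

We first define the constants in \eqref{eq:main}. The first one is
\[
\kappa=\max_{u\ge0}\,(u+u^2)e^{-u}=(2+\sqrt5)e^{-\Lambda},
\]
with the maximum attained at $\Lambda=(1+\sqrt5)/2$. For a bounded set $\HH$ of matrices, let $\rad\HH=\inf_M\sup_{H\in\HH}\|H-M\|_1$. This radius does not change when $\HH$ is replaced by its closed convex hull. Let $\HH_{k,d}$ be the set of all Hessian matrices of the functions $z\mapsto\prod_{j\in I}\Phi(z_j)$ on $\R^d$ with $0\le|I|\le k$. Note that $0\in\HH_{k,d}$. Put
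\begin{equation}\label{eq:Kd}
R_{k,d}=\rad\HH_{k,d},\qquad K_d=\sum_{k\ge1}\frac{R_{k,d}}{k(k+1)}=\int_0^1R_{\lfloor1/t\rfloor,d}\,dt .
\end{equation}
Then $K_1=\phi(1)=(2\pi e)^{-1/2}$, and padding matrices with zeros shows that $K_d$ is non-decreasing. By \eqref{eq:FK} in dimension at most $k$, we have $R_{k,d}\le C\ln(ek)$. Hence $\sup_dK_d<\infty$.

Next we define the cutoff. Fix $\eta\in(0,1/10)$ and a large integer $J$, and let
\[
\theta=(1+\eta)x,\qquad w_i=e^{-i}/\theta,\qquad\epsilon=w_J,\qquad M_0=1+8/\eta,
\]
\[
h(u)=1\{u>0\},\qquad g(u)=1\wedge e^{\theta u},\qquad \ell(u)=\sum_{\sqrt J<i\le J}e^{-|u|/w_i}.
\]
For $y\in\R^d$, let $N=\sum_jh(y_j)$, $U=\sum_jg(y_j)$ and $W=\sum_j\ell(y_j)$. Fix a smooth function $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
\[
\chi_1=\psi\Big(\frac1\eta\Big[\frac W{J+N}-1-\eta\Big]\Big),\qquad
\chi_2=\psi\Big(\eta\ln\frac{J+U}{M_0(J+N)}\Big),\qquad\chi=\chi_1\chi_2,
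\]
and
\[
f_-=1_A\chi,\qquad f_+=f_-+1-\chi .
\]
Thus $f_-\le1_A\le f_+$. The first lemma shows that the gap has a small Gaussian mean, whatever the position of the orthant.

\begin{lemma}\label{lem:gauss}
If $J\ge C_\eta$, then $P_1(1-\chi)\le4e^{-J}$ everywhere.
\end{lemma}

\begin{proof}
For all $a,u\in\R$,
\begin{equation}\label{eq:dens}
\phi(a+u)\le(1+x)e^{x|u|}\big(\bar\Phi(a)+1/d\big).
\end{equation}
This is clear for $a\le0$. For $0<a\le x$, use $\phi(a+u)\le\phi(a)e^{-au}$ and $\phi(a)\le(1+a)\bar\Phi(a)$. For $a>x$, use $\phi(z)\le\phi(x)e^{-x(z-x)}$ and $\phi(x)\le1/d$.

Let $\xi=y+Z$, and suppose that a function $m\ge0$ satisfies
\begin{equation}\label{eq:m}
(1+x)\int(e^{m(u)}-1)e^{x|u|}\,du\le1/2 .
\end{equation}
With $p_j=\PM(\xi_j>0)$, \eqref{eq:dens} gives
\[
\E e^{m(\xi_j)-h(\xi_j)}\le1-(1-e^{-1})p_j+\tfrac12(p_j+1/d)\le1+1/(2d).
\]
By independence and Markov's inequality, $\PM(\sum_jm(\xi_j)>J+N(\xi))\le2e^{-J}$.

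Condition \eqref{eq:m} holds for $m=(g-h)/(M_0-1)$, because $e^m-1\le2m$ and $\theta-x=\eta x$. Hence $\PM(\chi_2(\xi)\ne1)\le2e^{-J}$. Next, with $w=e^{-\sqrt J}/\theta$, we have $\ell(u)\le\ln^+(w/|u|)+Ce^{-|u|/w}$, where $\ln^+=0\vee\ln$. For $m=\ell/(1+\eta)$, the left side of \eqref{eq:m} is therefore at most $C_\eta e^{-\sqrt J}$. Hence $\PM(\chi_1(\xi)\ne1)\le2e^{-J}$ for large $J$.
\end{proof}

We estimate derivatives through finite differences. In the rest of this section $\xi=y+sZ$, the functions $N,U,W$ are evaluated at $\xi$, and $(h_j,g_j,\ell_j)=(h,g,\ell)(\xi_j)$. For a function $f$ of these triples, let $\Delta_jf$ be $f$ minus its value when the $j$th triple is replaced by a non-random \emph{reference triple}. The reference is $(0,0,0)$ unless stated otherwise. Put $\Delta_I=\prod_{j\in I}\Delta_j$. The Hermite polynomials $\mathrm{He}_k(Z_j)$, $k\ge1$, have mean zero. Thus, for any references and any $k_j\ge1$ with sum $p$,
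\begin{equation}\label{eq:herm}
\Big(\prod_{j\in I}\partial_j^{k_j}\Big)P_sf(y)=s^{-p}\,\E\Big[\Delta_If\prod_{j\in I}\mathrm{He}_{k_j}(Z_j)\Big].
\end{equation}
In particular, $s^2\|\nabla^2P_sf(y)\|_1\le\E\Gamma(f)$, where
\[
\Gamma(f)=\sum_j(1+Z_j^2)D_j(f),\qquad D_j(f)=|\Delta_jf|+\sum_{l\ne j}|\Delta_j\Delta_lf| .
\]

To each of $\chi$ and $f_-$ we attach an \emph{envelope} $G$:
\[
G=g+\ell\quad\text{for }\chi,\qquad G(u)=g(u)+\sum_{\sqrt J<i\le J}(1\wedge e^{u/w_i})\quad\text{for }f_- .
\]
In both cases $g+\ell\le G\le Jg$, and in the second case $G\ge Jh/2$. Let $B=J+\sum_jG(\xi_j)$ and $\pi_j=G(\xi_j)/B$. Then
\begin{equation}\label{eq:symbol}
|\Delta_If|\le C_\eta\prod_{j\in I}\pi_j,\qquad f\in\{\chi,f_-\},\quad1\le|I|\le3 .
\end{equation}
To see this, note that changing three triples changes $B$ by a factor of at most four. The function $\chi$ is smooth and homogeneous of degree zero in $(J+N,J+U,W)$. On its support $J+N\le J+U\le B\le C_\eta(J+N)$, so its derivatives of order $k\le3$ in these variables are at most $C_\eta B^{-k}$. Since $1_A=\psi(N)$, the function $f_-$ is a fixed smooth function of $(N,U/J,W/J)$, and it vanishes unless $B\le C_\eta J$. In both cases \eqref{eq:symbol} follows from the mean value theorem.

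We shall also use the following inequality. If $m_j\ge0$ is a function of $Z_j$ and $|I|\le2$, then
\begin{equation}\label{eq:ratio}
\E\prod_{j\in I}\frac{m_j}B\le C\prod_{j\in I}\frac{\E m_j}{\E B}.
\end{equation}
Indeed, let $B'\ge J$ be $B$ without the terms indexed by $I$. It is independent of those terms, and $\E B\le3\E B'$. Chernoff's bound $\PM(B'\le\E B'/2)\le e^{-\E B'/(8J)}$ gives $\E[(B')^{-|I|}]\le C(\E B')^{-|I|}$. The same argument applies with $J+U$ in place of $B$.

The next lemma gives derivative bounds of the correct order. Put
\[
J_s=1+\#\{i:\sqrt J<i\le J,\ w_i\ge s\},\qquad \rho_s=\theta+s^{-1}\sqrt{\ln(eJ/J_s)} .
\]
Let $\zeta$ have i.i.d.\ coordinates with a fixed smooth density supported in $[-1,1]$.

\begin{lemma}\label{lem:crude}
For $f\in\{\chi,f_-\}$, $s\ge\epsilon$ and $1\le p\le3$, we have everywhere
\[
\|\nabla^pP_sf\|_1\le C_\eta\rho_s^p,\qquad\E\Gamma(f)^2\le C_\eta(s\rho_s)^4,\qquad\|\nabla^p\E f(\cdot+\epsilon\zeta)\|_1\le C_\eta\epsilon^{-p}.
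\]
\end{lemma}

\begin{proof}
The envelope is a sum of at most $J$ pointwise non-increasing terms, the first being $g$. Let $G_s$ be the sum of the first $J_s$ terms. Then $G_s\le G\le(J/J_s)G_s$, and $\ln G_s$ is Lipschitz with constant $\theta\vee s^{-1}$. Consequently,
\[
\frac{\E[G(\xi_j)e^{Z_j^2/4}]}{\E G(\xi_j)}\le\frac J{J_s}\,e^{1+\theta s}\,\E e^{(1+\theta s)|Z_j|+Z_j^2/4}\le e^{C(s\rho_s)^2}.
\]
Markov's inequality under the law weighted by $G(\xi_j)$ now gives
\begin{equation}\label{eq:kernel}
\E[G(\xi_j)(1+|Z_j|)^p]\le C(s\rho_s)^p\,\E G(\xi_j),\qquad1\le p\le4 .
\end{equation}
By \eqref{eq:ratio}, $\E\sum_j\pi_j(1+|Z_j|)^p\le C(s\rho_s)^p$. Since $\sum_j\pi_j\le1$, H\"older's inequality shows that
\[
\prod_a\sum_j\pi_j(1+|Z_j|)^{k_a}\le\sum_j\pi_j(1+|Z_j|)^p\quad\text{when }\sum_ak_a=p .
\]
The first two claims follow from \eqref{eq:herm} and \eqref{eq:symbol}.

For the last claim, put the derivatives on the density of $\epsilon\zeta$. They integrate to zero, so $f$ can again be replaced by $\Delta_If$. Since $\ln G$ is $\epsilon^{-1}$-Lipschitz, each $\pi_j$ varies by a bounded factor on $y+[-\epsilon,\epsilon]^d$. It remains to sum \eqref{eq:symbol} over the indices.
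\end{proof}

The last two lemmas of this section identify the constants. In them $\tau\in(0,1)$ is fixed. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $J\to\infty$; they may depend on $\eta$ and $\tau$, but are uniform in $d$, $s$ and $y$.

\begin{lemma}\label{lem:small}
Let $s=e^{-tJ}/\theta$ with $\tau\le t\le1$, and let $k=\lfloor(1+3\eta)/t\rfloor$. Then $s^2\nabla^2P_sf_\pm(y)$ is within $\|\cdot\|_1$-distance $o(1)$ of the convex hull of $\HH_{k,d}$.
\end{lemma}

\begin{proof}
Here $J_s=(t+o(1))J$ and $s\rho_s=O(1)$. Let $\ell^s$ be the part of $\ell$ with $w_i\ge s$, and put
\[
q_j=g(y_j)+\ell^s(y_j),\qquad v_j=|g_j-g(y_j)|+|\ell_j-\ell^s(y_j)| .
\]
For either envelope $q_j\le C\,\E G(\xi_j)$. We claim that
\begin{equation}\label{eq:osc}
e^{-|y_j|/(3s)}=O(q_j/J),\qquad\E\big[(v_j+|h_j-h(y_j)|)(1+Z_j^2)\big]=O(q_j/J).
\end{equation}
The $\nu$th of the $J_s$ terms of $q_j$ is at most $q_j/\nu$, and its scale ($w_0$ for $g$, and $w_i$ otherwise) is at least $se^{J_s-\nu}$. Taking $\nu=J_s-2$ proves the first estimate. These $J_s$ terms contribute at most $C\sum_\nu e^{\nu-J_s}q_j/\nu=O(q_j/J)$ to the expectation. Since $(1+z^2)\phi(z)\le Ce^{-|z|/3}$, a term with $w_i<s$ contributes at most $C(w_i/s)e^{-|y_j|/(3s)}$, and $h$ contributes at most $Ce^{-|y_j|/(3s)}$. This proves \eqref{eq:osc}.

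With the references $(h,g,\ell^s)(y_j)$, the proof of \eqref{eq:symbol} gives
\[
|\Delta_I\chi|\le C_\eta\prod_{j\in I}\frac{v_j+|h_j-h(y_j)|}B .
\]
Thus $s^2\|\nabla^2P_s\chi\|_1=O(1/J)$ by \eqref{eq:herm}, \eqref{eq:ratio} and \eqref{eq:osc}. It remains to treat $f_-$. Let $Q=\E B/J\ge1$, computed with its envelope.

Suppose that $Q\ge J^{1/4}$. The variable $\Gamma(f_-)$ vanishes outside the event $\{B\le C_\eta J\}$, which has probability $O(1/Q)$ by \eqref{eq:ratio}. Lemma \ref{lem:crude} and the Cauchy--Schwarz inequality give $s^2\|\nabla^2P_sf_-\|_1=o(1)$, as required.

Suppose now that $Q<J^{1/4}$. Write $f_-=1_A\tilde\chi$, where $1_A=\prod_j(1-h_j)$ and $\tilde\chi$ is $\chi$ with $N$ set to zero. The function $\tilde\chi$ has bounded derivatives in $(U/J,W/J)$. Use the references $(0,g(y_j),\ell^s(y_j))$, and let $c_0\in[0,1]$ be the value of $\tilde\chi$ when every triple equals its reference. The product rule for differences gives
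\[
|\Delta_I[1_A(\tilde\chi-c_0)]|\le C_\eta\Big[\prod_{j\in I}\Big(h_j+\frac{v_j}J\Big)-\prod_{j\in I}h_j+\Big(\prod_{j\in I}h_j\Big)\sum_{l\notin I}\frac{v_l}J\Big].
\]
By \eqref{eq:kernel}, $\sum_j\E[h_j(1+Z_j^2)]=O(Q)$. By \eqref{eq:osc}, $\sum_j\E[v_j(1+Z_j^2)]/J=O(Q/J)$. Independence and \eqref{eq:herm} therefore yield
\[
s^2\|\nabla^2P_sf_-(y)-c_0\nabla^2P_s1_A(y)\|_1=O(Q^3/J)=o(1).
\]

We may assume that $c_0\ne0$, so that $\sum_j\ell^s(y_j)\le(1+2\eta)J$. If $|y_j|\le Js$, then $\ell^s(y_j)\ge J_s-C\ln J=(t+o(1))J$. For large $J$ there are thus at most $k$ such indices. Now $P_s1_A(y)=\prod_j\Phi(-y_j/s)$, and by \eqref{eq:osc} the remaining factors satisfy
\[
\sum_{|y_j|>Js}(|\Phi'|+|\Phi''|)(-y_j/s)\le Ce^{-J/2}\sum_je^{-|y_j|/(3s)}=O(e^{-J/2}Q)=o(1).
\]
Up to $o(1)$, the matrix $s^2\nabla^2P_s1_A(y)$ is therefore an element of $\HH_{k,d}$ multiplied by a number in $[0,1]$.
\end{proof}

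\begin{lemma}\label{lem:large}
If $L\ge\sqrt J$ and $\tau\le s\le1$, then $\|\nabla^2P_sf_\pm(y)\|_1\le(\kappa+C\eta+o(1))\theta^2$.
\end{lemma}

\begin{proof}
Put $D_j=D_j(f_-)+D_j(\chi)$ and $\Gamma=\sum_j(1+Z_j^2)D_j$, so that $s^2\|\nabla^2P_sf_\pm(y)\|_1\le\E\Gamma$. By Lemma \ref{lem:crude}, $\E\Gamma^2=O(\theta^4)$.

We first remove $\chi_1$. Let $\mathcal E=\{2M_0e^{1/\eta}W\ge J+U\}$. After rescaling by $s$, \eqref{eq:dens} gives $\E\ell_j=O(e^{-\sqrt J})(\E h_j+1/d)$. By \eqref{eq:ratio}, $\E[W/(J+U)]=o(1)$. Hence $\PM(\mathcal E)=o(1)$ and $\E[\Gamma1_{\mathcal E}]=o(\theta^2)$.

Outside $\mathcal E$ we have $W\le J+N$ whenever $\chi_2\ne0$, and this remains true after two triples are set to zero. We may therefore replace $\chi$ by $\chi_2$ in all the differences. For $1\le|I|\le2$,
\[
|\Delta_I\chi_2|\le C\eta\prod_{j\in I}\Big(\frac{h_j}{J+N}+\frac{g_j}{J+U}\Big),
\]
and these bounds have sum at most $C\eta$. For $1_A\chi_2$ there are three cases. If $h_j=0$ for all $j\in I$, the same bound applies. If $I=\{j,l\}$ with $h_j=1$ and $h_l=0$, the difference is at most $C\eta1\{N=1\}g_l/(J+U)$ in absolute value. If $h_j=1$ for all $j\in I$, it is at most $1\{N=|I|\}$. Thus, outside $\mathcal E$,
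\begin{equation}\label{eq:Dj}
D_j\le h_j1\{N\le2\}+D_j',\qquad D_j'\ge0,\qquad\sum_jD_j'\le C\eta .
\end{equation}

Next we remove large values of $Z_j$. Let $z_*=(1+\eta)\theta s$. We have $0\le(\ln g)'\le\theta$. By monotonicity of likelihood ratios, the law of $Z_j$ weighted by $g_j$ lies stochastically between $N(0,1)$ and $N(\theta s,1)$. Also, $D_j\le C_\eta Jg_j/(J+U)$ by \eqref{eq:symbol}. Since $J\le L^2$, \eqref{eq:ratio} gives
\[
\E\sum_j(1+Z_j^2)D_j1\{|Z_j|>z_*\}=O\big(J\theta^2e^{-(\eta\theta s)^2/4}\big)=o(1).
\]

Finally, consider the main term in \eqref{eq:Dj}, and let $p_j=\E h_j$. If $p_j\ge1/L$, then $\E[1+Z_j^2\mid h_j=1]\le C\ln(eL)$. By independence, these indices contribute at most $C\ln(eL)\,\E[N1\{N\le2\}]=o(\theta^2)$. Let $N'$ be the sum of $h_j$ over the other indices, and let $u=\E N'$. Then
\[
\E[N'1\{N\le2\}]\le\PM(N'=1)+2\PM(N'=2)\le(1-1/L)^{-2}(u+u^2)e^{-u}\le\kappa+o(1).
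\]
Altogether, $\E\Gamma\le(1+z_*^2)(\kappa+C\eta)+o(\theta^2)$.
\end{proof}

\section{Main Results}

We prove the upper bound first, because the construction of the example uses it. Let $\mathbf 1$ be the vector of ones, and define
\[
F_\pm(y)=\E f_\pm(y\mp\epsilon\mathbf 1+\epsilon\zeta).
\]
These functions are smooth and satisfy $F_-\le1_A\le F_+$. For either sign, put
\[
a_2(s)=\rad\{\nabla^2P_sF_\pm(y):y\in\R^d\},\qquad a_3(s)=\sup_y\|\nabla^3P_sF_\pm(y)\|_1 .
\]
Both are non-increasing in $s$, since increasing $s$ amounts to averaging over translations.

\begin{lemma}\label{lem:sandwich}
If $J\ge C_\eta$, then $P_1(F_+-F_-)\le Ce^{-J}$, $a_p(0)\le C_\eta\epsilon^{-p}$ for $p=2,3$, and
\[
\int_0^1a_3(s)s\,ds\le C_\eta(\theta^3+\epsilon^{-1}),\qquad\int_0^1a_2(s)s\,ds\le\kappa L+K_dJ+C\eta(L+J).
\]
\end{lemma}

\begin{proof}
Since $|f_\pm-1_A|\le1-\chi$, Lemma \ref{lem:gauss} and \eqref{eq:FK} give $P_1(F_+-F_-)\le8e^{-J}+C\epsilon\sqrt L\le Ce^{-J}$. The bounds on $a_p(0)$ and on the first integral follow from Lemma \ref{lem:crude}, because $J/J_s\le C(1+\ln(s/\epsilon))$ for $s\ge\epsilon$.

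Split the second integral at $\epsilon$, $s_*=e^{-\tau J}/\theta$ and $\tau$. The range $[0,\epsilon]$ contributes at most $C_\eta$. By Lemma \ref{lem:small} and \eqref{eq:Kd}, the range $[\epsilon,s_*]$ contributes at most
\[
J\int_\tau^1R_{\lfloor(1+3\eta)/t\rfloor,d}\,dt+o(J)\le(1+3\eta)K_dJ+o(J).
\]
On $[s_*,\tau]$ we use Lemma \ref{lem:crude} and $J_s\ge1\vee(\ln(1/(\theta s))-\sqrt J)$. This range contributes at most
\[
C_\eta\big[\tau^2L+\tau\ln(e^2/\tau)J+(\sqrt J+\ln\theta)\ln(eJ)\big].
\]
This is at most $\eta(L+J)$ if we first take $\tau$ small and then $J$ large, both depending only on $\eta$. If $L\ge\sqrt J$, the range $[\tau,1]$ contributes at most $(\kappa+C\eta+o(1))L$ by Lemma \ref{lem:large}. If $L<\sqrt J$, it contributes $O(L+\ln J)=o(J)$ by Lemma \ref{lem:crude}.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that $\lambda>0$ and $\gamma<\infty$ a.s. For every $\eta>0$,
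\[
d_K(S,T\mid\F_0)\le(1+\eta)\beta\big[\kappa\ln d+K_d\ln^+(1/\beta)\big]+C_\eta\big[\beta+\gamma^{1/2}L^{3/4}n^{-1/4}\big]\quad\text{a.s.},
\]
where the first term is zero when $\beta=0$.
\end{theorem}

\begin{proof}
Under almost every regular conditional law given $\F_0$, the $X_i$ are martingale differences for their natural filtration. By Jensen's inequality, passing to this filtration does not increase $\beta$. The argument below uses $\beta$ only as an upper bound, so we may assume that $\F_0$ is trivial. Dividing the increments by $\lambda\sqrt n$, we may also assume that $\lambda^2=1/n$.

Take $\eta<1/10$. Let $\delta=\beta\vee(\gamma\theta/\sqrt n)^{1/2}$ and $J=\lfloor\ln(1/\delta)\rfloor$. The claim is trivial unless $\gamma\theta^3\le\sqrt n$ and $J$ is large enough for Lemma \ref{lem:sandwich}. In that case $n\epsilon^2\ge\gamma\sqrt n/\theta\ge1$.

Let $Y_i\sim N(0,\Sigma_i)$ be independent of each other and of $\F_n$, and let $S_i=X_1+\dots+X_i$. For $r\in\R^d$ and $F=F_\pm$, put $u_i(y)=\E F(y-r+Y_{i+1}+\dots+Y_n)$. By Taylor's formula,
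\begin{equation}\label{eq:lind}
\begin{aligned}
\E F(S-r)-\E F(T-r)&=\sum_i\E[u_i(S_{i-1}+X_i)-u_i(S_{i-1}+Y_i)]\\
&=\sum_i\Big(\tfrac12\E\langle V_i-\Sigma_i,\nabla^2u_i(S_{i-1})\rangle+\mathrm{Rem}_i\Big),
\end{aligned}
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $|\mathrm{Rem}_i|\le C\gamma n^{-3/2}\sup\|\nabla^3u_i\|_1$. Here we used $\E\|Y_i\|_\infty^3\le C\bar\sigma_i^3L^{3/2}$; see Lemma 2.3 of \citet{KS}.

The function $u_i$ is an average of translates of $P_{s_i}F$, where $s_i^2=1-i/n$. Since $\E V_i=\Sigma_i$, any fixed matrix can be subtracted from the Hessian in \eqref{eq:lind}. The $i$th summand is therefore at most $\beta a_2(s_i)/(2n)+C\gamma n^{-3/2}a_3(s_i)$ in absolute value. By monotonicity,
\[
\sum_ia_p(s_i)\le a_p(0)+2n\int_0^1a_p(s)s\,ds .
\]
The covariance of $T$ is at least $I_d$, so Lemma \ref{lem:sandwich} also gives $\E(F_+-F_-)(T-r)\le Ce^{-J}$. Hence
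\[
d_K(S,T)\le Ce^{-J}+\beta\big[\kappa L+K_dJ+C\eta(L+J)+C_\eta\big]+C_\eta\gamma n^{-1/2}(\theta^3+\epsilon^{-1}).
\]
Now $e^{-J}\le e\delta$, $J\le\ln(1/\beta)$ and $\gamma n^{-1/2}\epsilon^{-1}\le\delta$. Also, $\gamma n^{-1/2}\theta^3$ is at most its square root. Since $K_d\ge K_1>0$, the result follows on replacing $\eta$ by a small universal multiple of itself.
\end{proof}

The next theorem shows that neither constant can be lowered.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1/2)$ there is $c_\eta>0$ with the following property. Suppose that $0<bL\le c_\eta$ and $n\ge L^6b^{-4}$. Then there are martingale differences $X_1,\dots,X_n$ in $\R^d$, with $\F_0$ trivial, such that
\begin{enumerate}
\item[(i)] given $\F_{i-1}$, the law of $X_i$ is $N(0,V_i)$, with $\|V_i-I_d\|_\infty\le\eta$ and $\lambda_{\min}(V_i)\ge1-\eta$;
\item[(ii)] $\Sigma_i=I_d$, $\beta\le b$ and $\gamma\le CL^{3/2}$;
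\item[(iii)] for some $r\in\R$,
\[
\PM\big(\max_j[S]_j\le r\big)-\PM\big(\max_j[T]_j\le r\big)\ge(1-\eta)\,b\,[\kappa\ln d+K_d\ln(1/b)] .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a small $\tau>0$, and in this proof let $J=\ln(1/b)$. Asymptotic notation refers to $bL\to0$ and may depend on $\tau$. Let $X_i=V_i^{1/2}Z^{(i)}$ with independent standard normal vectors $Z^{(i)}$, and write $S_i=n^{-1/2}(X_1+\dots+X_i)$. We choose $V_i$ recursively as a function of $y=S_{i-1}$, so that (i) holds, $\E V_i=I_d$ and $\E\|V_i-I_d\|_\infty\le b$. These properties imply (ii).

At a step $i\ge\tau n$, the vector $y$ has a density. Theorem \ref{thm:upper}, applied to the increments already constructed, gives
\begin{equation}\label{eq:apriori}
d_K\big(y,\,N(0,\tfrac{i-1}nI_d)\big)=O(b(L+J))=o(1).
\end{equation}
We call the law in \eqref{eq:apriori} the Gaussian law of $y$.

On this normalized scale, define the threshold $r$ by $d\bar\Phi(r)=\Lambda\wedge(d/2)$. Then $d\phi(r)\asymp x$. Put
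\[
s=s_i=\sqrt{1-i/n},\qquad z_j=(r-y_j)/s,\qquad u_i(y)=\prod_j\Phi(z_j).
\]
We take $V_i=I_d$ except in the two phases described below, in both of which $s\ge b/x$. Apply the telescoping sum \eqref{eq:lind} to $F=1_A$. Steps with $V_i=I_d$ contribute zero. By \eqref{eq:FK}, the remainders of the other steps add up to $O(L^3n^{-1/2}x/b)=O(bx)$. The left side of (iii) is therefore
\begin{equation}\label{eq:gain}
\frac1{2n}\sum_{i<n}\E\langle V_i-I_d,\nabla^2u_i(S_{i-1})\rangle+o(b(L+J)).
\end{equation}

\smallskip
\noindent\emph{First phase.} We use this phase only when $L\ge\sqrt J$; otherwise $bL=o(bJ)$. Thus $d\to\infty$ and $r\sim x$. For $\tau\le i/n\le1-\tau$, let $\mu_i$ be the median of $|y_1|$, and set
\[
[V_i]_{jl}=b\sgn(y_jy_l)\quad(j\ne l),\qquad[V_i]_{jj}=1+b\sgn(\mu_i-|y_j|).
\]
Then $\|V_i-I_d\|_\infty=b$ and $\lambda_{\min}(V_i)\ge1-2b$. By induction, the law of $y$ is invariant under permutations and sign changes of the coordinates. Hence $\E V_i=I_d$. By \eqref{eq:apriori}, eventually $\mu_i\le1$.

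Let $\mathcal J=\{j:|z_j-rs|\le\sqrt r\}$. We claim that, in probability and uniformly in $i$,
\begin{equation}\label{eq:lln}
\sum_{j\in\mathcal J}\bar\Phi(z_j)\to\Lambda,\qquad\sum_{j\notin\mathcal J}\bar\Phi(z_j)\to0 .
\end{equation}
Under the Gaussian law, $\E\bar\Phi(z_j)=\PM(y_j+sZ_j>r)\sim\Lambda/d$, where $Z$ is independent of $y$. Conditionally on this event, $y_j=(1-s^2)r+O_{\PM}(1)$, that is, $z_j=rs+O_{\PM}(1)$. The two sums thus have means $\Lambda+o(1)$ and $o(1)$. The first has variance $o(1)$, because its terms are independent and uniformly small. So \eqref{eq:lln} holds under the Gaussian law.

For $c\in\{rs-\sqrt r,\,rs+\sqrt r,\,\infty\}$, the sum $\sum_j\bar\Phi(z_j)1\{z_j<c\}$ has the form $\sum_jm(y_j)$ with $m\ge0$ non-decreasing. For $v>0$, the function $\prod_je^{-vm(y_j)}$ is almost everywhere a mixture of indicators of orthants, possibly with infinite thresholds. By \eqref{eq:apriori}, the Laplace transforms of each such sum under the two laws differ by $o(1)$. This proves \eqref{eq:lln}.

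With $\omega_j=\phi(z_j)/\Phi(z_j)$, we have
\[
s^2\partial_j\partial_lu_i=u_i\omega_j\omega_l\quad(j\ne l),\qquad s^2\partial_j^2u_i=-u_iz_j\omega_j .
\]
By \eqref{eq:lln}, $\min_jz_j\to\infty$ and $u_i(y)\to e^{-\Lambda}$ in probability. For $j\in\mathcal J$ we have $\omega_j\sim rs\bar\Phi(z_j)$ and $y_j\ge\tau r-\sqrt r>\mu_i$. The other indices are negligible. Indeed, considering $0\le z_j\le2r$ and $z_j>2r$ separately gives $z_j^p\omega_j\le Cr^{p+1}(\bar\Phi(z_j)+d^{-2})$ for $p=0,1$. Since also $\sum_j\omega_j^2=o_{\PM}(r^2)$,
\[
\frac{\langle V_i-I_d,\nabla^2u_i(y)\rangle}{br^2}\to e^{-\Lambda}(\Lambda^2+\Lambda)=\kappa\quad\text{in probability.}
\]
This ratio is bounded by \eqref{eq:FK}, so its expectation has the same limit. The first phase contributes $(1-2\tau+o(1))\kappa bL$ to \eqref{eq:gain}.

\smallskip
\noindent\emph{Second phase.} We use this phase only when $L\le J^2$; otherwise $bJ=o(bL)$. It consists of the steps with $xs=b^t$, $\tau\le t\le1-\tau$, which come after the first phase. Choose $d_\tau$ with $K_{d_\tau}\ge(1-\tau)\sup_dK_d$, and let $d_0=d\wedge d_\tau$. Divide the coordinates into $d_0$ blocks whose sizes differ by at most one. The \emph{leader} of a block is the index of its largest coordinate $y_j$.

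Let $k=\lfloor(1-\tau)/t\rfloor$. There are finitely many $H_l\in\HH_{k,d_0}$ and symmetric matrices $M_l$ such that
\begin{equation}\label{eq:dual}
\sum_lM_l=0,\qquad\sum_l\|M_l\|_\infty\le1,\qquad\sum_l\langle M_l,H_l\rangle\ge(1-\tau)R_{k,d_0}.
\end{equation}
To obtain them, take a sufficiently fine finite net $(H_l)$ in $\HH_{k,d_0}$. Its radius is the distance from the tuple $(H_l)$ to the subspace of constant tuples, in the norm $\max_l\|H_l\|_1$. Then apply the Hahn--Banach theorem and symmetrize. We fix these choices for each of the finitely many pairs $(k,d_0)$. Let $H_l$ be the Hessian of $\prod_{a\in I_l}\Phi(z_a)$ at the point $z^l$, where $|I_l|\le k$.

Let $E_l$ be the following event: for each $a\in I_l$, the leader $j$ of block $a$ satisfies $|z_j-z_a^l|\le1/J$, and all coordinates other than these $|I_l|$ leaders satisfy $z_j\ge J^2$. We claim that eventually
\begin{equation}\label{eq:El}
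\PM(E_l)\ge b^{1-\tau/2}.
\end{equation}
Let $E_l'\supset E_l$ be the event that imposes these conditions only on the $d_0$ leaders. It confines each block maximum to an interval, so its indicator is a signed sum of $O(1)$ indicators of orthants, almost everywhere. Under the Gaussian law, each coordinate has density of order $x/d$ within distance $J^2s$ of $r$. Also, all coordinates lie below $r-J^2s$ with probability bounded away from zero. The Gaussian probability of $E_l'$ is thus of order
\[
p=(b^t/J)^{|I_l|}\ge b^{1-\tau}J^{-1/\tau}.
\]
The error in \eqref{eq:apriori} is $O(bJ^2)=o(p)$. Hence $\PM(E_l')\asymp p$.

On $E_l'\setminus E_l$, some block $a\in I_l$ has two coordinates above $r-J^2s$. A uniformly random division of that block into two parts separates them with probability $1/2$. For a fixed division, consider the event that $E_l'$ occurs and both parts have maximum above $r-J^2s$. Its indicator is again a signed sum of $O(1)$ indicators of orthants. By a union bound, its Gaussian probability is $O(pJ^2b^t)=o(p)$. Using \eqref{eq:apriori}, averaging over divisions and summing over $a$, we get $\PM(E_l'\setminus E_l)=o(p)$. This proves \eqref{eq:El}.

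Let $\tilde M_l$ be the $d\times d$ matrix that equals $M_l$ on the rows and columns of the leaders and is zero elsewhere. Set
\[
V_i=I_d+b\sum_l\frac{1_{E_l}}{\PM(E_l)}\,\tilde M_l .
\]
By \eqref{eq:dual}, $\E\|V_i-I_d\|_\infty\le b$. By \eqref{eq:El}, the operator norm of $V_i-I_d$ is at most $d_0b^{\tau/2}$, so (i) holds. The law of $y$ and the events $E_l$ are invariant under permutations within blocks, and this choice of $V_i$ preserves the invariance. Given $E_l$, the vector of leaders is therefore uniformly distributed. Thus $\E[\tilde M_l\mid E_l]$ is the image of $M_l$ under a linear map that does not depend on $l$, and \eqref{eq:dual} gives $\E V_i=I_d$.

On $E_l$, the submatrix of $s^2\nabla^2u_i(y)$ indexed by the leaders is $H_l+o(1)$, because $d\bar\Phi(J^2)\to0$. Hence step $i$ contributes at least
\[
\frac{b}{2(n-i)}\big[(1-\tau)R_{k,d_0}-o(1)\big]
\]
to \eqref{eq:gain}. The sum of $1/(2(n-i))$ over the steps with $t_1\le t\le t_2$ is $(t_2-t_1)J+O(1)$. The second phase therefore contributes at least
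\[
bJ\Big[(1-\tau)\int_\tau^{1-\tau}R_{\lfloor(1-\tau)/t\rfloor,d_0}\,dt-o(1)\Big]\ge bJ\big[K_d-C\tau\ln(1/\tau)-o(1)\big],
\]
where we used \eqref{eq:Kd} and $R_{k,d_0}\le C\ln(ek)$. Adding the two contributions and taking $\tau$ small in terms of $\eta$ proves (iii).
\end{proof}

To combine the two theorems, define
\[
\mathcal D(d,b)=\sup_{\bar\gamma<\infty}\ \limsup_{n\to\infty}\ \sup\,d_K(S,T),
\]
where the inner supremum is over martingale differences of length $n$ in $\R^d$ with $\F_0$ trivial, $\lambda>0$, $\beta\le b$ and $\gamma\le\bar\gamma$.

\begin{corollary}
For $d\ge1$ and $0<b\le1$, the ratio of $\mathcal D(d,b)$ to $\min\{1,b\ln(ed/b)\}$ lies between two positive universal constants. In particular, $\mathcal D(d,b)\to0$ if and only if $b\ln(ed)\to0$. In that case,
\[
\mathcal D(d,b)=(1+o(1))\,b\,[\kappa\ln d+K_d\ln(1/b)].
\]
\end{corollary}

\begin{proof}
Theorem \ref{thm:upper} gives the upper bounds, since $\beta\ln(e/\beta)$ increases on $(0,1]$. Theorem \ref{thm:lower} gives the lower bounds when $bL$ is at most a small universal constant $c$. When $bL>c$, we have $\mathcal D(d,b)\ge\mathcal D(d,c/L)$, which is bounded away from zero.
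\end{proof}

\begin{remark*}
(1) The factor $\ln(en)$ in \eqref{eq:KS} cannot be deleted, even for $d=1$. With $b=n^{-1/4}$, Theorem \ref{thm:lower} gives martingales with bounded $\gamma$ and $\beta\le n^{-1/4}$ for which
\[
d_K(S,T)\ge\frac{1-o(1)}{4\sqrt{2\pi e}}\,n^{-1/4}\ln n .
\]
On the other hand, if $d=n$, $\beta=n^{-1/5}$ and $\gamma=O(L^{3/2})$, then \eqref{eq:KS} has order $\beta\ln^2n$, whereas the worst-case distance has order $\beta\ln n$.

\smallskip
\noindent(2) The lower bound uses a common threshold for all coordinates. The corollary therefore also holds for the distance between $\max_j[S]_j$ and $\max_j[T]_j$.

\smallskip
\noindent(3) Our sharpness statements concern the variance term, in the worst case over the matrices $\Sigma_i$. We make no such claim for the third-moment term. The original bound of \citet{KS} can be smaller than ours when all coordinate variances of $S$ are much larger than $n\lambda^2$. Finally, \citet{SS} leave open the sharp dependence on $d$ when only the fluctuation of $\sum_iV_i$ is controlled. That hypothesis is weaker than a bound on $\beta$, and their question is not settled here.
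\end{remark*}

\begin{thebibliography}{99}

\bibitem[Bolthausen(1982)]{Bol}
Bolthausen, E., 1982. Exact convergence rates in some martingale central limit theorems. Ann. Probab. 10, 672--688.

\bibitem[Fan and Su(2023)]{FS}
Fan, X., Su, Z., 2023. Rates of convergence in the distances of Kolmogorov and Wasserstein for standardized martingales. arXiv:2309.08189.

\bibitem[Fang and Koike(2021)]{FK}
Fang, X., Koike, Y., 2021. High-dimensional central limit theorems by Stein's method. Ann. Appl. Probab. 31, 1660--1686.

\bibitem[Kojevnikov and Song(2022)]{KS}
Kojevnikov, D., Song, K., 2022. A Berry--Esseen bound for vector-valued martingales. Statist. Probab. Lett. 186, 109448. arXiv:2011.00374.

\bibitem[Kuchibhotla and Rinaldo(2020)]{KR}
Kuchibhotla, A.~K., Rinaldo, A., 2020. High-dimensional CLT for sums of non-degenerate random vectors: $n^{-1/2}$-rate. arXiv:2009.13673.

\bibitem[Lopes(2022)]{Lop}
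Lopes, M.~E., 2022. Central limit theorem and bootstrap approximation in high dimensions: near $1/\sqrt n$ rates via implicit smoothing. Ann. Statist. 50, 2492--2513.

\bibitem[Mourrat(2013)]{Mou}
Mourrat, J.-C., 2013. On the rate of convergence in the martingale central limit theorem. Bernoulli 19, 633--645.

\bibitem[Su and Sun(2026)]{SS}
Su, Z.-Y., Sun, X., 2026. Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.

\bibitem[Wu et~al.(2026)]{WLKR}
Wu, W., Le, D., Kuchibhotla, A.~K., Rinaldo, A., 2026. Berry--Esseen bounds for multivariate martingale difference sequences in the Kolmogorov distance. arXiv:2605.03100.

\end{thebibliography}

\end{document}
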